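# Automatic Anomaly Grouping Is NP-Hard to Approximate Within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic anomaly grouping (AAG) penalty of Yu, Dai and Zhang learns the spatial groups of hyperspectral anomalies by minimizing over a latent map with limited numbers of vertical and horizontal jumps. The available guarantee for their detection model, GSAA, concerns stationary points. This paper determines polynomial limits on how well the grouping can be optimized globally. For images with $N$ pixels and jump budgets given in the input, we prove that the penalty is NP-hard to approximate within $N^{1/6-\varepsilon}$ for every fixed $\varepsilon>0$, even with a single band. For square images the factor is $N^{1/8-\varepsilon}$. The same bounds hold for the optimal value of GSAA when the weight of the penalty is also part of the input. Conversely, a dynamic program approximates the penalty within $2N^{1/3}$ while respecting both budgets. Unless P = NP, the best exponent attainable for the penalty in polynomial time therefore lies between $1/6$ and $1/3$.

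**Index Terms.** Hyperspectral anomaly detection, automatic anomaly grouping, gradient sparsity, hardness of approximation, dynamic programming.

## I. Introduction

Hyperspectral anomaly detection is often formulated as the separation of an image into a low-rank background and a sparse residual. Since targets tend to cover several neighboring pixels, it is natural to penalize the residual in groups. The GSAA model of Yu, Dai and Zhang [1] learns these groups through the AAG penalty, which minimizes over a latent map with at most $\alpha_1$ vertical and $\alpha_2$ horizontal jumps. This map also serves as the detection map.

Related work falls into three classes. The first concerns latent partitions. Kuroda and Kitahara [2] introduced the variational representation behind AAG and obtained a convex penalty by bounding the total variation of the latent variable. Nonconvex variants are studied in [3]. The second class concerns Potts energies, which charge a price for each jump. Two labels can be handled exactly by a minimum cut [4]. With more labels the problem is NP-hard, but it has a factor-two approximation [5], which suffices for rate-optimal denoising [6]. Related planar separation problems are also NP-hard [7], [8], in the geometric setting already for three colors [8]. Strong inapproximability is known when arbitrary pairwise interactions are permitted [9]. The third class imposes a hard limit on the number of jumps and applies a splitting method [10], [1].

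These results leave two questions open. First, the hardness results do not determine how well AAG can be approximated. Its grid has unit weights, its data term is fixed and convex, and each pixel supplies only one number. The ratio that follows from [1, Theorem 3.2] is $\sqrt N$, attained by a constant map. Second, [1, Theorem 4.1] states that accumulation points of the proposed iteration are KKT points when the multipliers are bounded. One may ask whether some efficient method can also guarantee a nearly optimal objective value.

This paper addresses both questions, with the budgets given in the input. Its contributions are as follows.

- We prove that AAG is NP-hard to approximate within $N^{1/6-\varepsilon}$, and within $N^{1/8-\varepsilon}$ on square images. To our knowledge, no inapproximability result was previously known for this penalty.
- We transfer both bounds to the constrained and penalized GSAA models, for every fixed factor exponent $p\in(0,2]$, with the weight of the penalty given in the input.
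- We give a polynomial-time algorithm for AAG that respects both budgets and has ratio $2N^{1/3}$.

Section II fixes the notation. Section III presents the lower bounds, and Section IV develops the algorithm. Section V concludes the paper. The proof of the main lemma is given in the Appendix.

## II. Preliminaries

Let $\mathcal E\in\mathbb R^{n_1\times n_2\times n_3}$ and $N=n_1n_2$. Inputs to algorithms are rational, and $\|\cdot\|$ is the Frobenius norm. The *amplitude* of pixel $(i,j)$ is $a_{ij}=\|\mathcal E(i,j,:)\|$. For a set $\Omega$ of pixels, put $w(\Omega)=\sum_{(i,j)\in\Omega}a_{ij}^2$.

For a map $\Theta\in\mathbb R^{n_1\times n_2}$, let $J_1(\Theta)=\|\nabla_1\Theta\|_0$ count the jumps within columns, and let $J_2(\Theta)=\|\nabla_2\Theta\|_0$ count those within rows. All results hold for both periodic and nonperiodic finite differences.

**Definition 2.1 (AAG penalty [1]).** Let $\phi(a,\vartheta)=a^2/(2\vartheta)+\vartheta/2$ for $\vartheta>0$, let $\phi(0,0)=0$, and let $\phi=\infty$ otherwise. For $\boldsymbol\alpha\in\mathbb Z_+^2$, put $\mathbb S_{\boldsymbol\alpha}=\{\Theta:J_1(\Theta)\le\alpha_1,\ J_2(\Theta)\le\alpha_2\}$ and

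$$
\Phi(\mathcal E,\Theta)=\sum_{i,j}\phi(a_{ij},\Theta_{ij}),\qquad
\Psi_{\boldsymbol\alpha}(\mathcal E)=\min_{\Theta\in\mathbb S_{\boldsymbol\alpha}}\Phi(\mathcal E,\Theta).
$$

The best constant value on a set $\Omega$ is $\sqrt{w(\Omega)/|\Omega|}$, and its cost is $\sqrt{|\Omega|w(\Omega)}$. There are finitely many partitions of the pixels, so the minimum is attained. Since $\phi(a,\vartheta)\ge |a|$ and constant maps are feasible,

$$
\|\mathcal E\|\le\Psi_{\boldsymbol\alpha}(\mathcal E)\le\sqrt N\,\|\mathcal E\|. \tag{1}
$$

**Definition 2.2 (hardness of approximation).** A minimization problem is NP-hard to approximate within $\rho$ if, given an instance and a number $U>0$, it is NP-hard to distinguish optimal value at most $U$ from optimal value greater than $\rho U$.

**Definition 2.3 (two-page embedding).** A two-page embedding of a graph places its vertices on a line and draws each edge as an arc above or below the line, with no crossings.

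Let $\tau(G)$ denote the size of a smallest vertex cover of $G$. We use the following two published facts.

**Theorem 2.1 ([11], [12]).** Deciding whether $\tau(G)\le\kappa$ is NP-complete for planar graphs of maximum degree three [11]. Every planar graph of maximum degree at most four has a two-page embedding, which can be found in polynomial time [12].

## III. Lower Bounds for AAG and GSAA

This section states the main theorem, constructs the hard images, and extends the result to the complete detection model.

### A. Inapproximability of the AAG Penalty

**Theorem 3.1.** For every fixed $\varepsilon\in(0,1/8)$, the value $\Psi_{\boldsymbol\alpha}(\mathcal E)$, with $\mathcal E$ and $\boldsymbol\alpha$ as input, is NP-hard to approximate

1. within $N^{1/6-\varepsilon}$ on rectangular images;
2. within $N^{1/8-\varepsilon}$ on square images.

Both statements hold for $n_3=1$ and entries in $\{0,1,\ldots,N\}$.

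**Remark 3.1.** The hard budgets are essential. If jumps are priced in the objective, the algorithm of [5] gives a factor-two approximation over any given finite set of values.

**Remark 3.2.** As in three-color separation problems [8], the reduction uses three values of the latent map. The additional difficulty is that an approximate solution may pay a polynomially larger data cost in order to save jumps. We prevent this by letting the two budgets constrain each other. The vertical budget forces some columns to have a prescribed form. Those columns force the horizontal budget to be spent exactly. This in turn makes the count of vertical jumps precise enough to encode a vertex cover.

### B. Construction of the Hard Images

Let $G$ be given with a two-page embedding, and let $k$ be its number of vertices plus its number of edges. Let $0\le\kappa\le k$. Put $W=40k^2$ and take an integer $t\ge6k$. We write an edge as $e=uv$ with $u$ to the left of $v$.

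*1) Columns.* The columns form alternating blocks called *bays* and *joints*, beginning and ending with a bay. Each bay has $t^4$ columns. The first and last columns of a joint $C$ are its *border columns*, denoted by $C^-$ and $C^+$. Its other columns are *interior*.

In the order of the embedding, each vertex $v$ receives three joints $A_v,M_v,Z_v$. An upper edge $e=uv$ receives two consecutive joints $A_e,L_e$ between $A_u$ and $M_u$, and two consecutive joints $R_e,Z_e$ between $A_v$ and $M_v$. For a lower edge, these pairs lie between $M_u$ and $Z_u$ and between $M_v$ and $Z_v$, respectively.

Since arcs do not cross, the pairs can be ordered so that the spans $[A_e,Z_e]$ on each page are nested or disjoint. Each $M_v$ has $W$ interior columns, and every other joint has $2W$. There are at most $4k$ joints.

*2) Rows.* The rows form alternating *spacers* and *layers*, beginning and ending with a spacer. Each spacer has $2t^2-1$ rows, and its middle row is called *central*.

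One layer, the *spine*, has three rows, numbered from the top. Each edge has its own layer of four rows, numbered toward the spine. Upper edges lie above the spine and lower edges below it, with shorter spans nearer to the spine. There are at most $k$ layers. The *depth* of row $i$ is

$$
d_i=\min\{t^2,\ 1+\text{distance from row }i\text{ to the nearest layer row}\}.
$$

Central rows have depth $t^2$, and the depths of adjacent rows differ by a factor of at most two.

*3) Segments and posts.* The *segment* $(P,Q)$ in a row consists of the pixels strictly between columns $P$ and $Q$. The pixels of that row in columns $P$ and $Q$ are called *posts*. We use two kinds of segments, called *beams* and *variables*.

| Row | Beam | Variable |
|---|---|---|
| Spine, row 1 | $(M_v^+,Z_v^-)$ for each $v$ | |
| Spine, row 2 | | $y_v=(A_v^+,Z_v^-)$ for each $v$ |
| Spine, row 3 | $(A_v^+,M_v^-)$ for each $v$ | |
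| Layer $e$, row 1 | $(A_e^+,Z_e^-)$ | |
| Layer $e$, row 2 | $(A_e^+,R_e^-)$ | |
| Layer $e$, row 3 | $(A_e^+,L_e^-)$ | $x_e=(L_e^-,R_e^+)$ |
| Layer $e$, row 4 | $(A_e^+,L_e^+)$ | |

Thus the layer of $e$ has the following form, where ■ marks a beam.

| | From $A_e$ to $L_e$ | Interior of $L_e$ | From $L_e$ to $R_e$ | Interior of $R_e$ | From $R_e$ to $Z_e$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Row 1 | ■ | ■ | ■ | ■ | ■ |
| Row 2 | ■ | ■ | ■ | | |
| Row 3 | ■ | $x_e$ | $x_e$ | $x_e$ | |
| Row 4 | ■ | ■ | | | |

We call $L_e$ the *leg* of $e$ at $u$, and $R_e$ its leg at $v$. In each leg, consider the rows from row 4 of layer $e$ up to, but not including, row 2 of the spine. Each such row that has no post in this joint yet receives one in the first column of the joint.

Every row has at most one post in each joint. By the nesting of spans, the layers strictly between layer $e$ and the spine have no segment in a leg of $e$ or in the two bays next to it. No added post lies inside a segment.

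*4) Amplitudes and budgets.* Define the single-band image

$$
\mathcal E_{ij}=\begin{cases}
\lceil t^5/\sqrt{d_i}\,\rceil,&(i,j)\text{ is a post},\\
t^2,&(i,j)\text{ lies in a beam},\\
0,&\text{otherwise}.
\end{cases}
$$

For a nonborder column $j$, let $\beta_j\le k$ be the number of layers in which it meets a beam. Set $B=2\sum_j\beta_j$, where the sum is over nonborder columns, and

$$
\alpha_1=B+2W\kappa+W,\qquad \alpha_2=2\cdot(\text{number of posts}). \tag{2}
$$

The dimensions satisfy $n_1=O(kt^2)$, $n_1\le n_2=O(kt^4)$ and $t^6\le N=O(k^2t^6)$.

**Lemma 3.1.** If $\tau(G)\le\kappa$, then $\Psi_{\boldsymbol\alpha}(\mathcal E)=O(k^4t^6\log t)$, with an absolute implied constant.

*Proof.* Let $y$ be the indicator of a vertex cover of size at most $\kappa$. For $e=uv$, put $x_e=1-y_u$. Let $\Theta$ equal $t^4$ on posts, $t^2$ on beams and on variables of value 1, and zero elsewhere. Then modify each leg at a vertex of the cover: in every row having a post in that joint, set $\Theta=t^4$ across the whole joint.

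Each post accounts for two jumps in its row, so $J_2(\Theta)=\alpha_2$. The map vanishes on the outermost rows and columns, so periodic differences add no jumps.

Apart from border columns and the following cases, each layer that meets column $j$ in a beam contributes one interval of value $t^2$, and the rest of the column is zero. This gives $2\beta_j$ jumps.

- In the interior of $M_v$, there are $2y_v$ additional jumps.
- In the interior of a leg at a vertex of the cover, the successive values through the edge layer and the spine are $0,t^2,t^4,t^2,0$. These two layers together still contribute four jumps.
- In the interior of $L_e$ with $y_u=0$, we have $x_e=1$. In the interior of $R_e$ with $y_v=0$, we have $y_u=1$ and $x_e=0$. In both cases each of the two layers contributes one interval.

All rows of a spacer are identical in $\Theta$, so any column has at most $5k$ jumps. The at most $8k$ border columns therefore contribute at most $W$. Hence $J_1(\Theta)\le B+2W\kappa+W$, and $\Theta$ is feasible.

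The joints contain $O(k^4t^2)$ pixels and the layers contain $O(k^2t^4)$ pixels. Therefore $\sum\Theta_{ij}=O(k^4t^6)$, and the beams contribute $O(k^2t^6)$ to $\sum a_{ij}^2/\Theta_{ij}$. The posts contribute at most

$$
4k\sum_i\frac{4t^{10}}{d_it^4}=O(k^2t^6\log t)
$$

to the latter sum. This proves the bound. ∎

**Lemma 3.2.** If $\Psi_{\boldsymbol\alpha}(\mathcal E)\le t^7/(16k)$, then $\tau(G)\le\kappa$.

The proof is given in the Appendix.

*Proof of Theorem 3.1.* Start from the problem in Theorem 2.1. The thresholds in Lemmas 3.1 and 3.2 differ by a factor $\Omega(t/(k^5\log t))$. Take $t=k^c$ for a sufficiently large integer $c=c(\varepsilon)$. Since $N=O(k^2t^6)$, this factor exceeds $N^{1/6-\varepsilon}$ for all large $k$. The construction takes polynomial time, and its entries are at most $t^5\le N$.

For square images, append zero rows until $n_1=n_2$. The map in Lemma 3.1 extends by zero at no cost. Lemma 3.2 still holds, because its proof counts only nonperiodic jumps in the original rows. Now $N=O(k^2t^8)$, which gives the second statement. ∎

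### C. Inapproximability of the GSAA Model

For an observed tensor $\mathcal H$, the penalized GSAA model [1, (5)] is

$$
\min_{\mathcal X,\mathcal Y,\mathcal E,\ \Theta\in\mathbb S_{\boldsymbol\alpha}}
\|\mathcal X\|_{F,p}+\|\mathcal Y\|_{F,p}+\gamma\Phi(\mathcal E,\Theta)
+\frac\lambda2\|\mathcal X*\mathcal Y^\top+\mathcal E-\mathcal H\|^2. \tag{3}
$$

Here $\|\mathcal X\|_{F,p}=\sum_j\|\mathcal X(:,j,:)\|^p$, and $*$ is the t-product, which is the matrix product when $n_3=1$. The constrained model [1, (4)] requires the last residual to vanish.

**Theorem 3.2.** Fix $p\in(0,2]$, a rational $\lambda>0$ and $\varepsilon\in(0,1/8)$. With $\mathcal H$, $\boldsymbol\alpha$ and $\gamma$ as input, both GSAA models are NP-hard to approximate within $N^{1/6-\varepsilon}$, and within $N^{1/8-\varepsilon}$ on square images. This holds for $n_3=1$ and any number of factor columns.

*Proof.* Let $\mathcal H$ be an image from Theorem 3.1. Put $M=N\max_{ij}|\mathcal H_{ij}|$, so that $\Psi_{\boldsymbol\alpha}(\mathcal H)\le M$ by (1). Take $0<\gamma\le\min\{1,\lambda\}/(8NM)$. We claim that the optimal values of both models lie in

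$$
\big[\gamma(\Psi_{\boldsymbol\alpha}(\mathcal H)-1),\ \gamma\Psi_{\boldsymbol\alpha}(\mathcal H)\big]. \tag{4}
$$

Zero factors and $\mathcal E=\mathcal H$ give the upper bound. For the lower bound it suffices to consider a point of (3) with value $V\le\gamma M\le1$. The columns $\boldsymbol x_j,\boldsymbol y_j$ of its factors have norm at most one, so

$$
\|XY^\top\|\le\tfrac12\sum_j(\|\boldsymbol x_j\|^2+\|\boldsymbol y_j\|^2)\le V/2.
$$

Consequently $\|\mathcal H-\mathcal E\|\le V/2+\sqrt{2V/\lambda}\le N^{-1/2}$.

By the Cauchy–Schwarz inequality, $\phi(a+a',\vartheta+\vartheta')\le\phi(a,\vartheta)+\phi(a',\vartheta')$. Adding $1/N$ to every entry of $\Theta$ preserves its jumps. Thus

$$
\Psi_{\boldsymbol\alpha}(\mathcal H)\le\Phi(\mathcal E,\Theta)+\frac N2\|\mathcal H-\mathcal E\|^2+\frac12\le\frac V\gamma+1.
$$

This proves (4). Since $\Psi_{\boldsymbol\alpha}(\mathcal H)\ge2$, the gap of Theorem 3.1 shrinks by at most a factor of two. Applying that theorem with $\varepsilon/2$ completes the proof. ∎

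**Remark 3.3.** For the constrained model with $p<2$, the weight $\gamma$ may be any fixed positive number. Indeed, the optimal value for $(s\mathcal H,\gamma)$ is $s^{p/2}$ times that for $(\mathcal H,\gamma s^{1-p/2})$, so it suffices to scale the image down. This includes the choice $p=0.6$, $\gamma=0.05$ made in [1].

**Remark 3.4.** These are worst-case results in which the budgets grow with the image. They rule out a general near-optimality guarantee for any polynomial-time solver unless P = NP. They make no claim about detection accuracy on particular scenes.

## IV. Approximation by Dynamic Programming

This section improves the ratio $\sqrt N$ in (1) without exceeding either budget. The algorithm uses the standard technique of dynamic programming over recursive axis-parallel cuts; see, for example, [13].

### A. Algorithm

A *box* is a product of an interval of rows and an interval of columns. In the periodic case an interval is an arc or the whole cycle. Deleting one row or column from a box leaves at most two boxes.

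Starting from the whole image, either keep the current box, or delete one of its rows or columns and recurse on the remaining boxes. Call the union of the kept boxes an *admissible set*.

**Algorithm 4.1.**

1. Put $\bar\alpha_u=\min\{\alpha_u,2N^{1/3}\}$ for $u=1,2$.
2. Among admissible sets $T$ with $|T|\le N^{2/3}$ and $J_u(\mathbf 1_T)\le\bar\alpha_u$ for $u=1,2$, find one that maximizes $w(T)$.
3. Output the map $\widehat\Theta$ that takes the best constant value on $T$ and the best constant value on its complement.

### B. Computation Complexity

Every outside neighbor of a current box has been deleted. Hence no two kept boxes are adjacent, and their areas, weights and jump counts add.

For each box, tabulate the largest weight attainable for each area and each pair of jump counts within the limits of Step 2. There are $O(N^2)$ boxes, each with $O(N^{4/3})$ table entries and $O(N)$ possible deletions. Combining two tables takes $O(N^{8/3})$ operations. The total is $O(N^6)$ arithmetic operations on numbers of polynomial length. The output values are square roots of rational numbers.

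### C. Approximation Analysis

**Lemma 4.1.** Every set $S$ of pixels is contained in an admissible set $S'$ with $|S'|\le|S|^2$ and $J_u(\mathbf 1_{S'})\le J_u(\mathbf 1_S)$ for $u=1,2$.

*Proof.* Delete a row or column of the current box whenever it contains no pixel of $S$. Keep the box when no such deletion is possible. Then $S\subseteq S'$. Each pixel of $S'$ lies in a row that meets $S$ and in a column that meets $S$, so $|S'|\le|S|^2$.

Consider a jump of $\mathbf 1_{S'}$ at the left end of a row of a kept box. The outside pixel was deleted and is not in $S$. That row of the box contains a pixel of $S$, so $\mathbf 1_S$ jumps immediately before the first such pixel. The other three sides are treated in the same way. This assigns distinct jumps of $\mathbf 1_S$, in the same direction, to the jumps of $\mathbf 1_{S'}$. ∎

**Theorem 4.1.** For every $\mathcal E$ and $\boldsymbol\alpha$, Algorithm 4.1 returns in polynomial time a map $\widehat\Theta\in\mathbb S_{\boldsymbol\alpha}$ with

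$$
\Phi(\mathcal E,\widehat\Theta)\le2N^{1/3}\,\Psi_{\boldsymbol\alpha}(\mathcal E).
$$

*Proof.* Feasibility is immediate. Assume $\mathcal E\ne0$, let $\Theta$ be optimal, and write $\Psi=\Psi_{\boldsymbol\alpha}(\mathcal E)$. Positive multiples of $\Theta$ are feasible, so optimality gives $\sum\Theta_{ij}=\sum a_{ij}^2/\Theta_{ij}=\Psi$, with $0/0=0$.

The set $S=\{(i,j):\Theta_{ij}>\Psi N^{-1/3}\}$ therefore satisfies

$$
|S|\le N^{1/3},\qquad w(S^c)\le\Psi^2N^{-1/3},\qquad J_u(\mathbf 1_S)\le\min\{\alpha_u,2|S|\}.
$$

By Lemma 4.1, a superset of $S$ is a candidate in Step 2. Hence $w(T^c)\le w(S^c)$. Using (1), we obtain

$$
\Phi(\mathcal E,\widehat\Theta)=\sqrt{|T|w(T)}+\sqrt{|T^c|w(T^c)}
\le N^{1/3}\|\mathcal E\|+N^{1/3}\Psi\le2N^{1/3}\Psi. \qquad∎
$$

## V. Conclusions

This paper showed that, with the jump budgets as input and unless P = NP, every polynomial-time method for the AAG penalty loses a polynomial factor in the worst case. The lower bound $N^{1/6-\varepsilon}$ extends to the GSAA objective when its weight is also an input, and a dynamic program achieves $2N^{1/3}$ for the penalty. The two exponents do not match. The exact exponent remains open in $[1/6,1/3]$, and in $[1/8,1/3]$ for square images.

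## Appendix: Proof of Lemma 3.2

Let $\Theta\in\mathbb S_{\boldsymbol\alpha}$ satisfy $\Phi(\mathcal E,\Theta)\le t^7/(16k)$. In particular $\Theta\ge0$. We count only jumps that do not wrap around the image. These obey both budgets under either boundary convention. Give a value the *label* 1 if it exceeds $t$, and the label 0 otherwise.

**Step 1: Every bay contains a column of prescribed form.** Call a bay column *cheap* if it contributes less than $t^3/2$ to $\Phi$. At most $t^4/(8k)$ bay columns are not cheap.

A beam pixel with label 0 costs at least $t^4/(2t)=t^3/2$, and any pixel with label 1 costs more than $t/2$. In a cheap column $j$, therefore, all beam pixels have label 1 and every spacer contains a pixel with label 0. Such a column has at least $2\beta_j$ jumps.

We claim that every bay has a cheap column with exactly $2\beta_j$ jumps. Let $B_0$ be the contribution of the bays to $B$. If the claim failed in some bay, at least $7t^4/8$ of its columns would have an extra jump. Then

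$$
J_1(\Theta)\ge B_0-2k\cdot\frac{t^4}{8k}+\frac{7t^4}{8}=B_0+\frac{5t^4}{8}\ge B_0+810k^4.
$$

The joints have at most $8kW$ interior columns, so (2) gives

$$
\alpha_1\le B_0+16k^2W+2kW+W\le B_0+760k^4.
$$

This is a contradiction. Fix one such column in each bay and call it the *reference column*.

In a reference column $j$, each layer with a beam accounts for exactly two label changes, and there are no other jumps. The pixels with label 1 thus form $\beta_j$ intervals, each of which contains a beam pixel and carries a constant value. If one of these intervals contains row $i$, its length is at least $d_i$, and cheapness gives $\Theta_{ij}<t^3/d_i$. Values with label 0 are at most $t\le t^3/d_i$. Therefore

$$
\Theta_{ij}\le t^3/d_i\quad\text{in every reference column}. \tag{5}
$$

In particular, central rows have label 0 in reference columns. No interval with label 1 can cross a central row. Hence a layer with no beam in a bay has label 0 throughout that bay's reference column.

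**Step 2: The horizontal budget is exhausted.** A post in row $i$ has squared amplitude at least $t^{10}/d_i$. Its value therefore satisfies

$$
\Theta_{ij}\ge\frac{t^{10}}{2d_i\,\Phi(\mathcal E,\Theta)}>\frac{2t^3}{d_i}. \tag{6}
$$

By (5) and (6), each post forces two jumps in its row between the two neighboring reference columns. These jumps are distinct for distinct posts, and they use all of $\alpha_2$.

Consider two consecutive reference columns and the joint between them. A row with no post in this joint is constant between the two columns. A row with a post has exactly three constant pieces there, and the middle piece contains the post.

A *run* is a maximal interval of a row containing no post. Each run meets a reference column, and $\Theta$ has the same value at all reference columns in the run. Call this value and its label the *base value* and *base label* of the run. Every nonpost pixel either has its base value or lies in the middle piece around a post. In the latter case we call it *raised*.

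Beams have base label 1, and runs in central rows have base label 0. Write $x_e,y_v\in\{0,1\}$ for the base labels of the variables. In row 2 of layer $e$, the run immediately to the right of $R_e^-$ has base label 0, because it continues through $Z_e$ into a bay where that layer has no beam.

We will use the following observation.

> **(∗)** In a nonborder column, take two pixels that are not raised. If the base labels change $m$ times between them, then $\Theta$ has at least $\min\{2,m\}$ jumps between them.

If no intervening pixel is raised, this is immediate. Otherwise, take a maximal interval of raised pixels. By (5) and (6), a raised value in row $i$ exceeds $2t^3/d_i\ge t^3/d_{i\pm1}$, and hence exceeds every base value in the adjacent rows. There is a jump at each end of the interval, which proves (∗).

**Step 3: The vertical jumps pay for a vertex cover.** Reference columns have $2\beta_j$ jumps, and columns outside the two extreme reference columns have $\beta_j=0$. Consider any other nonborder column $j$. It lies between two consecutive reference columns, which enclose a single joint $C$. Only rows with a post in $C$ can be raised in column $j$.

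Cut the column at all central rows that have no post in $C$. The pixels at the cuts are not raised and have label 0. Each piece between consecutive cuts contains one layer, with one exception. If $C$ is a leg of $e$, one piece contains layer $e$, the spine and the layers between them.

By (∗), a piece with one layer has at least two jumps if it meets a beam. If $j$ is interior to $M_v$, the spine piece meets no beam, but (∗) still gives it at least $2y_v$ jumps.

In the exceptional piece, only layer $e$ and the spine meet beams. Traverse this piece from the side of layer $e$. It contains the following pixels in order.

| Pixel | Base label | Can it be raised? |
|---|:-:|:-:|
| First cut | 0 | No |
| Row 1 of layer $e$ | 1 | No |
| A central row between layer $e$ and the spine | 0 | Yes |
| Row 2 of the spine | $y_u$ if $C=L_e$; $y_v$ if $C=R_e$ | No |
| The spine beam | 1 | No |
| Second cut | 0 | No |

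Apply (∗) to the three intervals determined by the two cuts and the two listed beam pixels. This gives at least $1+2+1=4$ jumps. Thus every nonborder column has at least $2\beta_j$ jumps.

There are two cases with a further jump.

- Suppose that $j$ is interior to $L_e$ and $x_e=y_u=0$. Rows 1, 3 and 4 of layer $e$, followed by row 2 of the spine, have base labels $1,0,1,0$.
- Suppose that $j$ is interior to $R_e$, $x_e=1$ and $y_v=0$. Rows 1, 2 and 3 of layer $e$, followed by row 2 of the spine, have base labels $1,0,1,0$.

In either case, (∗) gives two jumps between row 1 of layer $e$ and row 2 of the spine. There is another between that spine row and the spine beam. Together with the two outer jumps, the piece has at least five.

Summing over the columns yields

$$
J_1(\Theta)\ge B+2W\Big(\sum_v y_v+\sum_{e=uv}\big[(1-x_e)(1-y_u)+x_e(1-y_v)\big]\Big).
$$

An edge with $y_u=y_v=0$ contributes one to the second sum, whatever the value of $x_e$. The vertices with $y_v=1$, together with one endpoint of each such edge, form a vertex cover. The expression in parentheses is therefore at least $\tau(G)$. By (2), $2W\tau(G)\le2W\kappa+W$, and hence $\tau(G)\le\kappa$. ∎
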